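# For a Few Tests Less: The Optimal Regret of Safe Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner classifies a stream of patients whose labels follow an unknown $d$-dimensional logistic model. It sees a label only by paying for a test, and with probability $1-\delta$ its running error rate must never exceed $\alpha$. For context densities bounded above and below, Baharav, Dragazis and Pacchiano (2026) bounded the number of tests in excess of an oracle's by a quantity of order at least $d\sqrt{T\log(T/\delta)}$. Under the same assumptions we achieve $\nu^\star\sigma\sqrt{2T\log(2/\delta)}+\widetilde O(T^{1/3})$. The constant $\nu^\star\sigma$ is explicit and has a dimension-free bound. We prove that it is optimal on every such instance as $\delta\to0$. The same algorithm is safe for every context distribution, and its worst-case regret $\widetilde O(d^{1/3}T^{2/3})$ is minimax optimal.

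## 1 INTRODUCTION

A screening program saves resources whenever it can replace a laboratory test by a prediction. It also loses information, because the mistakes it makes on untested patients are never observed. A program that promises a low error rate must therefore learn whom to test, and must also account for mistakes that it cannot see.

Baharav et al. (2026) formalized this problem for a logistic model. Their algorithm SCOUT keeps the running error rate below $\alpha$ with probability $1-\delta$. Its regret, the expected number of tests beyond those of an oracle, is at most
$$T_0+\tilde C\,\frac Mm\sqrt{\frac{dT\log(T/\delta)}{p^\star\lambda_0}}.\tag{1}$$
Here the context density lies in $[m,M]$ on the unit ball, the oracle tests a fraction $p^\star>0$ of the patients, $\lambda_0\le1/d$ is the least eigenvalue of the second-moment matrix of those patients, and $T_0$ is a burn-in time. They give no lower bound and leave the case $p^\star=0$ open. We know of no later improvement. This leads to our question:

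*How many extra tests does safety actually require?*

We answer it with one algorithm, TALLY, and matching lower bounds. Let $L=\log(4T/\delta)$.

1. **The exact leading term.** Under assumptions weaker than those behind (1), the regret is at most $\nu^\star\sigma\sqrt{2T\log(2/\delta)}+O(T^{1/3}L^{2/3})$, where the remainder depends on the instance (Theorem 1). As $\delta\to0$, no safe algorithm has a smaller leading constant on any such instance (Theorem 2).

2. **No dimension in the leading term.** Under the assumptions behind (1), $\nu^\star\sigma\le4(M/m)/\sqrt{p^\star}$. This removes from (1) the whole factor $\sqrt{d/\lambda_0}\ge d$, as well as the $\log T$ (Corollary 1).

3. **No distributional assumptions.** For every context distribution and every $T$, the regret is at most an absolute constant times
$$\min\Big\{\sqrt{\frac{TL}{p^\star\lambda_0}}+\frac{d\log(2T)}{p^\star\lambda_0},\ (d+L)^{1/3}T^{2/3}\Big\}.$$
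This covers $p^\star=0$, and both rates are minimax optimal (Theorem 3).

SCOUT obtains safety by testing every patient whom the oracle might test, so it pays for its uncertainty in every direction of the parameter. Safety, however, concerns a single number, the count of mistakes. TALLY estimates that count directly, using the residuals of tested patients to cancel the first-order effect of parameter error. When the data cannot certify this estimate, it uses a primal-dual rule that puts a price on both mistakes and information.

## 2 RELATED WORK

The closest work is Baharav et al. (2026), from which we take the model, the safety criterion and the threshold baseline. Online learning with abstention (Cortes et al., 2018; Gangrade et al., 2021) and selective sampling (Dekel et al., 2012) trade mistakes against abstentions or queries, without a hard bound on the running error rate.

Another line of work certifies a given predictor. Candès et al. (2025) do so when labeling a fixed dataset. Yu et al. (2026) do so online with inverse propensity weights. They control the risk of the rule in force at each time, and their regret bound concerns a betting strategy rather than the number of queries.

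Our algorithm builds on several known ideas. Learning a price for a budget is standard in online allocation (Agrawal and Devanur, 2015). Matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007) and related regret methods have been used for experimental design (Allen-Zhu et al., 2017). Fixed-direction confidence bounds save a factor $\sqrt d$ in generalized linear bandits (Li et al., 2017; Jun et al., 2021; see also Bae and Lee, 2026), and Lemma 1 is a variant of these bounds. Our residual correction is a one-step estimator in the tradition of Robins et al. (1994) and Zrnic and Candès (2024). Steering a balance with two nearby controls, at a cube-root cost, appears in queueing (Kim and Randhawa, 2018).

Finally, our lower bounds use changes of measure in the style of Lai and Robbins (1985) and Garivier and Kaufmann (2016), together with Assouad's method. To obtain the exact constant, we perturb the unobserved labels as well as the parameter.

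## 3 PRELIMINARIES

**Notation.** Let $\mu(z)=1/(1+e^{-z})$. We use $\dot\mu,|\ddot\mu|\le1/4$, $\dot\mu\ge1/6$ on $[-1,1]$, and $\dot\mu\ge1/10$ on $[-2,2]$. The letters $c,C$ denote positive absolute constants, and $\mathbb E_{t-1}$ conditions on the rounds before $t$. We write $\|x\|_V^2=x^\top Vx$ and
$$L=\log(4T/\delta),\qquad D=d+L,\qquad\zeta=(L/T)^{1/3}.$$

### 3.1 Problem Definition

Contexts $X_1,\dots,X_T$ are i.i.d. from an unknown distribution $P$ on the unit ball of $\mathbb R^d$. Labels are conditionally independent, with $Y_t\sim\mathrm{Ber}(\mu(X_t^\top\theta^\star))$ for an unknown unit vector $\theta^\star$. After seeing $X_t$, the learner either tests ($Z_t=1$) and reports $\hat Y_t=Y_t$, or predicts $\hat Y_t$ without feedback ($Z_t=0$). Let $\xi_t=\mathbf 1\{\hat Y_t\ne Y_t\}$, and fix $\alpha,\delta\in(0,1)$.

**Definition 1.** An algorithm is *$(\alpha,\delta)$-safe* if, with probability at least $1-\delta$, $\sum_{i\le t}\xi_i\le\alpha t$ for all $t\le T$.

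With $N=\sum_tZ_t$ and $p^\star$ as defined below, let
$$R(T)=\mathbb E[N-p^\star T],\qquad R^+(T)=\mathbb E(N-p^\star T)_+\ge R(T).$$
The first quantity is the regret in (1). We also bound the second, because $R$ alone can be manipulated: a learner that abandons all testing with probability $\delta/2$ saves about $\delta p^\star T/2$ tests in expectation. For the same reason, our lower bounds on $R$ assume $\delta\le T^{-1/2}$.

### 3.2 Baseline policy

Let $s(x)=|x^\top\theta^\star|$. The best prediction at $x$ errs with probability $r(x)=\mu(-s(x))$. Define
$$p^\star=\min\{\mathbb E\pi(X):\ 0\le\pi\le1,\ \mathbb E[(1-\pi)r]\le\alpha\}.$$
Let $F(\tau)=\mathbb E[r\mathbf 1\{s>\tau\}]$ and $\tau^\star=\min\{\tau\ge0:F(\tau)\le\alpha\}$.

If $p^\star>0$, the Neyman–Pearson lemma gives an optimal rule $\pi^\star$ with error exactly $\alpha$. It tests when $s<\tau^\star$, predicts when $s>\tau^\star$, and randomizes on ties. In this case put $\nu^\star=1+e^{\tau^\star}\le4$. If $p^\star=0$, put $\pi^\star=0$ and $\nu^\star=0$. In both cases,
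$$\mathbb E\min(1,\nu^\star r)=p^\star+\nu^\star\alpha.\tag{2}$$
Thus $\nu^\star$ is the price of a mistake, measured in tests. Set
$$\lambda=\lambda_{\min}(\mathbb E[\pi^\star XX^\top])=p^\star\lambda_0\le1/d.$$
When $P$ has a density, $p^\star$ and $\lambda_0$ are the quantities in (1).

**Definition 2.** An instance $(P,\theta^\star,\alpha)$ is *regular* if $\lambda>0$, $0<\tau^\star<1$, and near $\tau^\star$ the law of $s(X)$ has a density bounded above and away from zero.

Let $\omega=r(1-r)$, $g(x)=\operatorname{sign}(x^\top\theta^\star)$ and $\Pi=I-\theta^\star\theta^{\star\top}$. When $\lambda>0$, define
$$\begin{aligned}H&=\mathbb E[\pi^\star\omega XX^\top],& v&=-\mathbb E[(1-\pi^\star)g\,\omega X],\\ a&=(\Pi H\Pi+\theta^\star\theta^{\star\top})^{-1}\Pi v,\qquad&\sigma^2&=\mathbb E[(1-\pi^\star)\omega]+a^\top Ha.\end{aligned}\tag{3}$$
These definitions give
$$a\perp\theta^\star,\qquad\Pi(v-Ha)=0,\qquad v^\top a=a^\top Ha.\tag{4}$$
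The first term of $\sigma^2$ is the noise in the unseen mistakes. The second is the Cramér–Rao variance for estimating their mean from the oracle's tests.

**Proposition 1.** If $\lambda>0$, then $\sigma^2\le1/\lambda$. If $p^\star>0$ and $P$ has a density in $[m,M]\subset(0,\infty)$ on the unit ball, then the instance is regular and $\sigma^2\le(M/m)^2/p^\star$. If $P$ is also rotation invariant, then $\sigma^2\le\alpha$.

The proof is in Appendix A.

### 3.3 Logistic regression tools

We write "w.h.p." for "with probability at least $1-e^{-10L}$". The *fit* to a labeled sample is a maximizer of its likelihood over $\|\theta\|\le2$.

**Lemma 1.** Let $\hat\theta$ be the fit to independent labels at fixed points $x_1,\dots,x_n$ of the unit ball. Let $\Delta=\hat\theta-\theta^\star$, $V=\sum_ix_ix_i^\top$ and $\Lambda=\lambda_{\min}(V)$. Then w.h.p.:

1. $\|\Delta\|_V^2\le CD$.
2. $\mathbb E_{X\sim P}|X^\top\Delta|\le C(\sqrt{L/\Lambda}+d/\Lambda)$.
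3. If the $x_i$ are instead i.i.d. from $P$, then also $\mathbb E_{X\sim P}|X^\top\Delta|\le C\sqrt{D/n}$.

The proof is in Appendix B.1.

## 4 ALGORITHM DESIGN

TALLY takes only $T,\alpha,\delta$ as input, and stops at round $T$ in whichever phase it has reached. It uses absolute constants $A_1,\dots,A_5$, each chosen sufficiently large given the earlier ones.

**Phase I: pricing.** Epoch $k=0,1,\dots$ has length $n=n_k=2^k\lceil L\rceil$. It starts with an estimate $\hat\theta$ and a width $w=w_k$, initially $(0,1)$. Put $\hat r(x)=\mu(-|x^\top\hat\theta|)>1/9$ and
$$b=A_1\sqrt{nL},\qquad u=A_2\Big(\frac L{nw^2}+\frac d{nw}\Big),\qquad\beta=\frac{A_2w}u\,\mathbf 1\{u\le1\}.$$
In round $t=1,\dots,n$ of the epoch:

1. Compute the prices
$$\nu_t=\operatorname{clip}_{[0,9]}\Big(10+\frac1b\sum_{i<t}(c_i-\alpha)\Big),\qquad W_t=\frac{e^{B_t}}{1+\operatorname{tr}e^{B_t}},$$
where $B_t=\sum_{i<t}(uI-Z_iX_iX_i^\top)$.
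2. Test if $t\le\lceil nw\rceil$ or $\nu_t\hat r(X_t)+\beta X_t^\top W_tX_t\ge1$. Otherwise predict $\mathbf 1\{X_t^\top\hat\theta>0\}$.
3. Record the charge $c_t=(1-Z_t)\hat r(X_t)+w$.

At the end of the epoch, keep whichever of the following pairs has the smallest width:

- the current pair;
- the fit to the first $\lceil nw\rceil$ rounds, with width $A_1\sqrt{D/(nw)}$;
- the fit to all tests of the epoch, with width $A_1(\sqrt{L/\Lambda}+d/\Lambda)$, where $\Lambda=\lambda_{\min}(\sum_tZ_tX_tX_t^\top)$.

By construction, $\sqrt{L/n_k}\le w_k\le1$. The target $u$ is the information per round needed to shrink the width, and $W_t$ rewards tests in directions that fall short of it.

**The checkpoint.** This step is run once, after the first epoch with $n\ge T\zeta$. Let $\hat\theta$ be the estimate used *during* that epoch, and let $\hat{\mathbb E}$ average over the epoch's contexts. Let $\Lambda$ be the least eigenvalue of the design matrix from which $\hat\theta$ was fitted. If $\hat\theta=0$ or $\Lambda=0$, remain in Phase I. Otherwise set
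$$\epsilon=A_3\sqrt{D/\Lambda},\qquad\bar\theta=\hat\theta/\|\hat\theta\|,\qquad\bar s(x)=|x^\top\bar\theta|,\qquad\bar r=\mu(-\bar s),$$
$$\hat F(\tau)=\hat{\mathbb E}[\bar r\mathbf 1\{\bar s>\tau\}],\qquad\hat\tau=\min\{\tau\ge0:\hat F(\tau)\le\alpha\}.$$
Find the least integer $K\ge2$ for which the following hold, with $\tau_\pm=\hat\tau\pm K\epsilon$:

- (S1) $\epsilon\le K\zeta$, $\ \min(\alpha,\hat\tau)\ge1/K$, and $\hat{\mathbb E}[XX^\top\mathbf 1\{\bar s\le\hat\tau\}]\succeq I/K$.
- (S2) $\hat F(\tau_+)\le\alpha-6\epsilon$ and $\hat F(\tau_-)\ge\alpha+6\epsilon$.
- (S3) $\hat{\mathbb E}\,\mathbf 1\{|\bar s-\hat\tau|\le3K\epsilon\}\le K^2\epsilon$.
- (S4) $K^{A_5}\zeta\le1$.

If there is no such $K$, remain in Phase I. Otherwise *switch* to Phase II.

**Phase II: counting.** Compute $\hat a$ and $\hat\sigma$ from (3), with $(\hat{\mathbb E},\bar\theta,\mathbf 1\{\bar s\le\hat\tau\})$ in place of $(\mathbb E,\theta^\star,\pi^\star)$. Test the next $h=\lceil K^{A_4}T\zeta^2\rceil$ patients. Then restart the clock with $Q_0=0$, and in each round $t$:

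1. Use the threshold $\tau_+$ if $Q_{t-1}\le0$, and $\tau_-$ otherwise. Test if $\bar s(X_t)$ is at most the threshold. Otherwise predict $\mathbf 1\{X_t^\top\bar\theta>0\}$.
2. Record the corrected charge
$$c_t=(1-Z_t)\bar r(X_t)+Z_t\,\hat a^\top X_t\,\big(Y_t-\mu(X_t^\top\bar\theta)\big).$$
3. Update the balance $Q_t=\alpha t-\sum_{i\le t}c_i-\rho_t$, where $\rho_t=\min\{\epsilon t,\ \hat\sigma\sqrt{2T\log(2/\delta)}\}$.

The reserve $\rho_t$ covers the difference between mistakes and charges. It is built up slowly, by testing patients near the threshold, so each unit of it costs about $\nu^\star$ tests.

## 5 THEORETICAL ANALYSIS

### 5.1 Defining a good event

Each w.h.p. statement below is conditional on the history at the start of its epoch or phase, assuming that the earlier statements hold. Union bounds over rounds or intervals of rounds are absorbed into the constants. We use at most $10T$ such statements, so the *good event* on which all of them hold has probability at least $1-\delta/(4T)$.

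Decisions within an epoch do not depend on that epoch's labels. Lemma 1 therefore applies to both fits, and on the good event every epoch satisfies
$$\mathbb E_{X\sim P}|X^\top(\hat\theta-\theta^\star)|\le w.\tag{5}$$

Write $O_K(x)$ for a quantity of magnitude at most $K^Cx$, with $C$ independent of $A_4$ and $A_5$. By (S4), every $O_K(1)$ factor below is at most $\zeta^{-1/2}$. The next lemma, proved in Appendix B.2, shows that the checkpoint can be trusted for any $P$.

**Lemma 2.** W.h.p., if TALLY switches, then $\lambda>0$, $\sigma^2\ge1/(2K)$, $\sigma=O_K(1)$ and $\hat\sigma=\sigma+O_K(\zeta)$. Moreover, every round after the restart has $c_t=O_K(1)$ and:

1. $\mathbb E_{t-1}[\xi_t-c_t]=O_K(\zeta^2)$ and $\mathbb E_{t-1}(\xi_t-c_t)^2=\sigma^2+O_K(\zeta)$.
2. $\mathbb E_{t-1}[Z_t+\nu^\star c_t]=p^\star+\nu^\star\alpha+O_K(\zeta^2)$.
3. $\mathbb E_{t-1}c_t\le\alpha-3\epsilon$ under $\tau_+$, and $\mathbb E_{t-1}c_t\ge\alpha+3\epsilon$ under $\tau_-$.

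### 5.2 Safety Analysis

Part 3 of Lemma 2 keeps the balance near zero, and part 1 keeps the charges near the true mistakes. This yields the next two lemmas, proved in Appendix C.

**Lemma 3.** In Phase II, w.h.p. $\max_t|Q_t|=O_K(T\zeta^2)$.

**Lemma 4.** TALLY is $(\alpha,\delta)$-safe for every $P$ and $\theta^\star$.

### 5.3 Regret Analysis

We first bound the cost of an epoch, then show that regular instances pass the checkpoint. The proofs are in Appendix D, and we read $1/0$ as $\infty$.

**Lemma 5.** On the good event, the first $j$ rounds of epoch $k$ contain at most $p^\star j+Cn_kw_k$ tests, for every $j$. Moreover,
$$n_kw_k\le C\min\big\{\sqrt{n_kL/\lambda}+d/\lambda,\ D^{1/3}n_k^{2/3}\big\}.$$

**Lemma 6.** For each regular instance there are $K_1,\zeta_1>0$ such that, whenever $\zeta\le\zeta_1$, on the good event TALLY switches with $K\le K_1$.

**Theorem 1.** TALLY is $(\alpha,\delta)$-safe on every instance, and the following hold for all $T$ and $\delta$.

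**(a)** On every instance,
$$R^+(T)\le C\min\Big\{\sqrt{\frac{TL}\lambda}+\frac{d\log(2T)}\lambda,\ (d+L)^{1/3}T^{2/3}\Big\}.$$

**(b)** On every regular instance,
$$R(T)\le\nu^\star\sigma\sqrt{2T\log(2/\delta)}+K_0T^{1/3}L^{2/3},$$
where $K_0$ depends on the instance but not on $T$ or $\delta$. The same bound holds for $R^+(T)$ after adding $C(1+\sigma)\sqrt T$.

Since $R^+\le T$ and $\min\{T,d\log(2T)/\lambda\}\le\sqrt{dTL/\lambda}$, part (a) already implies (1) without $T_0$, without $M/m$, and without a density. Part (b) and Proposition 1 give a larger saving.

**Corollary 1.** Under the assumptions behind (1), there is a $T_0$ independent of $T$ such that
$$R^+(T)\le T_0+C\min\Big\{\frac Mm,\frac1{\sqrt{\lambda_0}}\Big\}\sqrt{\frac{T\log(2/\delta)}{p^\star}}.$$

For uniform contexts, the leading term in Theorem 1(b) is at most $4\sqrt{2\alpha T\log(2/\delta)}$ in every dimension.

### 5.4 Lower Bounds

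Call an algorithm *valid for $(P,\alpha)$* if it is $(\alpha,\delta)$-safe under $P$ for every unit parameter. Such an algorithm may know $P$. Let $\ell=\log(1/\delta)$. The proofs are in Appendix E.

**Theorem 2.** Fix a regular instance. Let $T\to\infty$ and $\delta\to0$ with $\ell=o(T)$. Every sequence of valid algorithms satisfies
$$R^+(T)\ge(1-o(1))\,\nu^\star\sigma\sqrt{2T\ell}.$$
If $\delta\le T^{-1/2}$, the same bound holds for $R(T)$.

By Theorem 1(b), TALLY attains both bounds, including the constant.

**Theorem 3.** Let $d\ge2$, $T\ge C$ and $e^{-T}\le\delta\le T^{-1/2}$.

**(a)** For every $p\in[0,1/2]$ and $\lambda_0\in(0,1/(4d)]$, there is an instance with $p^\star=p$ and $\lambda=p\lambda_0$ on which every valid algorithm has
$$R(T)\ge c\min\{\sqrt{T\ell/\lambda},\ \ell^{1/3}T^{2/3}\}.$$

**(b)** If $T\ge d^{5/2}$, there is a pair $(P,\alpha)$ such that every valid algorithm has $R(T)\ge c\,d^{1/3}T^{2/3}$ for some $\theta^\star$ with $p^\star=0$.

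In this range $L\le C\ell$. So for $T\ge d^{5/2}$, the minimax regret over all instances is $\Theta((d+\ell)^{1/3}T^{2/3})$. For $p^\star$ and $\lambda_0$ as in (a), it is $\Theta(\sqrt{T\ell/\lambda})$ once $T\ge\ell/\lambda^3$, because then $d\log(2T)/\lambda\le C\ell/\lambda^2\le C\sqrt{T\ell/\lambda}$.

## 6 DISCUSSION

On regular instances, the cost of safety is the width of a one-sided prediction interval for the number of unseen mistakes, converted to tests at the price $\nu^\star$. Learning whom to test affects only the lower-order term. When the oracle's own tests carry too little information, the learner must buy more, and the worst-case rate becomes $T^{2/3}$.

TALLY uses the horizon and, unlike SCOUT, may skip a patient whom the oracle would test. We have not optimized its absolute constants or run simulations. The hard instances of Theorem 3 have finite support, whereas Theorem 2 covers all the densities behind (1). The exact constant for a fixed $\delta$ remains open.

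# Appendix

## A Baseline policy

**Proof of Proposition 1.** The first term of $\sigma^2$ is at most $\min(1/4,\alpha)$. If $a\ne0$, then (4) shows that the second equals $(v^\top a)^2/a^\top Ha$. Since $\|v\|\le1/4$ and $H\succeq\lambda I/6$, it is at most $3/(8\lambda)$. Hence $\sigma^2\le1/\lambda$.

Now assume $p^\star>0$ and the density bounds. Up to positive constant factors, the density of $s$ at $z$ is $(1-z^2)^{(d-1)/2}$. So $F$ is continuous, and $F(0)>\alpha>0=F(1)$ gives $0<\tau^\star<1$. Hyperplanes have zero mass, so $\lambda>0$. The instance is therefore regular.

Let $\kappa=M/m$. Given $X^\top\theta^\star=z$, the density of $X$ is within a factor $\kappa$ of the uniform density on that slice of the ball. Since $a\perp\theta^\star$, the uniform mean of $(a^\top X)^2$ on the slice is $\|a\|^2(1-z^2)/(d+1)$. Let $\gamma$ be its value at $z=\tau^\star$. It is at least $\gamma$ on tested slices and at most $\gamma$ on untested ones. Therefore
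$$a^\top Ha\ge\frac{p^\star\gamma}{6\kappa},\qquad(v^\top a)^2\le\frac1{16}\mathbb E[(1-\pi^\star)(a^\top X)^2]\le\frac{\kappa\gamma}{16}.$$
This gives $\sigma^2\le1/4+3\kappa^2/(8p^\star)\le\kappa^2/p^\star$. Under rotation invariance $\Pi v=0$, so $a=0$. ∎

## B Stability of error estimates

### B.1 Proof of Lemma 1

*Part 1.* Let $S=\sum_ix_i(Y_i-\mu(x_i^\top\theta^\star))$, which lies in the range of $V$. Comparing the likelihoods of $\hat\theta$ and $\theta^\star$ by Taylor's theorem gives
$$\|\Delta\|_V^2/20\le S^\top\Delta\le\|S\|_{V^\dagger}\|\Delta\|_V.$$
In every unit direction, $(V^\dagger)^{1/2}S$ is sub-Gaussian with variance proxy $1/4$. A union bound over a $1/2$-net of the sphere gives $\|S\|_{V^\dagger}^2\le CD$ w.h.p.

*Part 2.* If $\Lambda\le CD$, the claim follows from $\|\Delta\|\le3$. Otherwise part 1 gives $\|\Delta\|<1$, so $\hat\theta$ is interior and the gradient of the log-likelihood vanishes there. Let $J=\sum_i\dot\mu(x_i^\top\theta^\star)x_ix_i^\top\succeq V/6$. Expanding the gradient gives $\|S-J\Delta\|\le\sum_i(x_i^\top\Delta)^2\le CD$. Hence $\|\Delta-J^{-1}S\|\le CD/\Lambda$.

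For each $x$ in the ball, $x^\top J^{-1}S$ is sub-Gaussian with variance proxy at most $9/\Lambda$. By Jensen's inequality and Fubini's theorem,
$$\mathbb E\exp\big(c\Lambda(\mathbb E_X|X^\top J^{-1}S|)^2\big)\le2.$$
Thus $\mathbb E_X|X^\top J^{-1}S|\le C\sqrt{L/\Lambda}$ w.h.p. The claim follows because $L/\Lambda\le\sqrt{L/\Lambda}$.

*Part 3.* Let $\varrho=CD$. We may assume $n\ge\varrho$. Put $\Gamma=n\mathbb E[XX^\top]+\varrho I$. The matrices $\Gamma^{-1/2}(x_ix_i^\top+\varrho I/n)\Gamma^{-1/2}$ are independent and positive semidefinite. They have norm at most $2/\varrho$, and their sum has mean $I$. By the matrix Chernoff bound (Tropp, 2012), such a sum dominates $I/2$ except with probability $de^{-\varrho/16}$. In that case
$$n\,\mathbb E_X(X^\top\Delta)^2\le2\|\Delta\|_V^2+2\varrho\|\Delta\|^2\le CD.\qquad∎$$

### B.2 Proof of Lemma 2

*Accuracy at the checkpoint.* The estimate was fitted in an earlier epoch, so $\Lambda\le T\zeta\le n$. Hence $\epsilon\ge A_3\zeta\ge A_3\sqrt{L/n}$. Lemma 1 gives
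$$\|\bar\theta-\theta^\star\|\le2\|\hat\theta-\theta^\star\|\le\epsilon.\tag{6}$$

The epoch's contexts are independent of $\bar\theta$. Let $f$ be a function determined by $\bar\theta$, with values in the unit ball of a Euclidean space. Then w.h.p.
$$\sup_{\text{intervals }\mathcal I}\big\|(\hat{\mathbb E}-\mathbb E)[f\,\mathbf 1\{\bar s\in\mathcal I\}]\big\|\le C\sqrt{L/n}\le\epsilon.\tag{7}$$
Indeed, for a fixed half-line the norm has mean at most $n^{-1/2}$, and McDiarmid's inequality applies. Take a union bound, for $f$ and for the constant $1$, over the open and closed half-lines ending at the $n$-quantiles of $\bar s$ or at $\pm\infty$. Any other half-line lies between two of these whose masses differ by at most $1/n$. Intervals are differences of half-lines.

We apply (7) to $1$, $\bar r$, $XX^\top$ and the three plug-in integrands in (3). Neither (6) nor (7) requires the switch to occur. From now on, suppose that it does.

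*The thresholds.* By (6) and (7), for every $\tau$,
$$F(\tau+\epsilon)\le\mathbb E[r\mathbf 1\{\bar s>\tau\}]\le F(\tau-\epsilon),\qquad\big|\mathbb E[r\mathbf 1\{\bar s>\tau\}]-\hat F(\tau)\big|\le2\epsilon.\tag{8}$$
Conditions (S1) and (S4) give $\tau_->\epsilon$, so every prediction in Phase II has the sign $g$. By (S2) and (8), $F(\tau_++\epsilon)<\alpha<F(\tau_--\epsilon)$. Hence $p^\star>0$ and $|\tau^\star-\hat\tau|\le(K+1)\epsilon$.

It follows that $\pi^\star$ and the rules $\mathbf 1\{\bar s\le\tau\}$, for $\tau\in\{\tau_-,\hat\tau,\tau_+\}$, all agree outside the band $\{|\bar s-\hat\tau|\le3K\epsilon\}$. By (S3) and (7), the band has mass $O_K(\zeta)$. On the band, $|s-\tau^\star|=O_K(\zeta)$.

*The plug-in quantities.* The estimates of $H$, $v$ and $\mathbb E[(1-\pi^\star)\omega]$ therefore have error $O_K(\zeta)$. By (S1), $\hat H\succeq I/(6K)$, so $H\succeq I/(12K)$ and $\lambda>0$. The inverse in (3) and its plug-in version have norm at most $12K$. Thus $a$ and $\sigma$ are $O_K(1)$, while $\hat a-a$ and $\hat\sigma^2-\sigma^2$ are $O_K(\zeta)$. Since $\omega\ge r/2$, we have $\sigma^2\ge\alpha/2\ge1/(2K)$. This proves the preliminary claims and $c_t=O_K(1)$.

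*Part 1.* Let $\pi$ be the rule in force and $\Delta=\theta^\star-\bar\theta$. Taylor's theorem and the bound on the band give
$$\begin{aligned}\mathbb E_{t-1}[\xi_t-c_t]&=\mathbb E[(1-\pi)(r-\bar r)]-\mathbb E\big[\pi\,\hat a^\top X\,(\mu(X^\top\theta^\star)-\mu(X^\top\bar\theta))\big]\\&=(v-Ha)^\top\Delta+O_K(\zeta^2).\end{aligned}$$
By (4), $v-Ha$ is a multiple of $\theta^\star$. Both $\theta^\star$ and $\bar\theta$ are unit vectors, so $\theta^{\star\top}\Delta=\|\Delta\|^2/2$. The mean is therefore $O_K(\zeta^2)$.

The tested and untested terms are never both nonzero. So the second moment is
$$\mathbb E[(1-\pi)\omega]+\mathbb E[\pi\omega(\hat a^\top X)^2]+O_K(\zeta^2)=\sigma^2+O_K(\zeta).$$

*Part 2.* We have
$$\mathbb E_{t-1}[Z_t+\nu^\star\xi_t]-p^\star-\nu^\star\alpha=\mathbb E[(\pi-\pi^\star)(1-\nu^\star r)].$$
The integrand vanishes off the band, and on it $|1-\nu^\star r|\le|s-\tau^\star|$. The right side is thus $O_K(\zeta^2)$. Now apply part 1.

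*Part 3.* By (8), $\mathbb E_{t-1}\xi_t$ is within $2\epsilon$ of $\hat F(\tau_\pm)$. By part 1 and (S4), $\mathbb E_{t-1}c_t$ is within $\epsilon$ of $\mathbb E_{t-1}\xi_t$. Now apply (S2). ∎

## C Safety analysis

### C.1 Proof of Lemma 3

For martingale differences $y_t=O_K(1)$, Azuma's inequality gives w.h.p., for all $j\le t$,
$$\Big|\sum_{j<i\le t}y_i\Big|\le O_K\big(\sqrt{(t-j)L}\big)\le\epsilon(t-j)+O_K(T\zeta^2).\tag{9}$$
The last step uses $L/\epsilon\le L/\zeta=T\zeta^2$.

The increments of $Q$ are $O_K(1)$, and $0\le\rho_t-\rho_{t-1}\le\epsilon$. By Lemma 2, the drift of $Q$ is at most $-2\epsilon$ when $Q_{t-1}>0$, and at least $2\epsilon$ otherwise.

Suppose $Q_t>0$, and let $j$ be the start of the current run of positive values. Then $Q_j=O_K(1)$, and rounds $j+1,\dots,t$ all have drift at most $-2\epsilon$. Applying (9) to the centered increments gives $Q_t\le O_K(T\zeta^2)$. Runs of nonpositive values are handled symmetrically. ∎

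### C.2 Proof of Lemma 4

It suffices to show that every prefix of each epoch, and of Phase II, has error rate at most $\alpha$.

*Phase I.* The error probability of a prediction at $x$ differs from $\hat r(x)$ by at most $|x^\top(\hat\theta-\theta^\star)|$. So (5) gives $\mathbb E_{t-1}[\xi_t-c_t]\le0$. By Azuma's inequality, w.h.p. $\sum_{i\le t}(\xi_i-c_i)\le b-2$ throughout the epoch.

If round $t$ is untested, then $\nu_t<9$, because $\hat r>1/9$. This means $\sum_{i<t}(c_i-\alpha)<-b$. Since $c_t\le2$, we get $\sum_{i\le t}\xi_i\le\alpha t$. Tested rounds add no mistakes, so the inequality holds for every $t$.

*Phase II.* We use the inequality of Freedman (1975). If martingale differences are bounded by $B$ and their conditional variances sum to at most $V$, then with probability at least $1-e^{-x}$ all partial sums are at most $\sqrt{2Vx}+Bx$.

Apply it to the centered $\xi_t-c_t$, with $x=\log(2/\delta)\le L$. By Lemma 2, with probability at least $1-\delta/2$, for all $t$,
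$$\sum_{i\le t}(\xi_i-c_i)\le\hat\sigma\sqrt{2T\log(2/\delta)}+O_K(\zeta\sqrt{TL}+L+T\zeta^2).$$
The last term is $O_K(T\zeta^2)$. By (9) and Lemma 2, w.h.p. the same sums are also at most $\epsilon t+O_K(T\zeta^2)$. Taking the smaller bound and using Lemma 3,
$$\sum_{i\le t}\xi_i\le\sum_{i\le t}c_i+\rho_t+O_K(T\zeta^2)=\alpha t-Q_t+O_K(T\zeta^2)\le\alpha(t+h).$$
The last step holds for large $A_4$, since $\alpha\ge1/K$. The total failure probability is at most $\delta/2+\delta/(4T)\le\delta$. ∎

## D Regret analysis

### D.1 Proof of Lemma 5

Fix an epoch, and recall that $\sqrt{nL}\le nw$. Write $\hat r_t=\hat r(X_t)$, $\pi_t^\star=\pi^\star(X_t)$ and $q_t=X_t^\top W_tX_t\in[0,1]$. Sums run over $t\le j$. Let $N_j=\sum Z_t$ and $\Lambda_j=\lambda_{\min}(\sum Z_tX_tX_t^\top)$. Until the last step, $C$ does not depend on $A_2$.

*The price of mistakes.* The price $\nu_t$ maximizes $\nu\sum_{i<t}(c_i-\alpha)-\frac b2(\nu-10)^2$ over $[0,9]$. For a $b$-strongly convex regularizer, the regret of follow-the-regularized-leader is at most the range of the regularizer plus $1/b$ times the sum of squared gradients (Shalev-Shwartz, 2012). So for every $\nu\in[0,9]$,
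$$\sum(\nu-\nu_t)(c_t-\alpha)\le50b+4n/b\le Cnw.\tag{10}$$

*The price of information.* Suppose $u\le1$. (Otherwise $\beta=0$ and this step is not needed.) The Golden–Thompson inequality and $e^{-xx^\top}\preceq I-xx^\top/2$ give
$$\operatorname{tr}e^{B_{t+1}}\le(1+2u)\operatorname{tr}e^{B_t}-\tfrac12Z_tX_t^\top e^{B_t}X_t.$$
So $\log(1+\operatorname{tr}e^{B_t})$ grows by at most $2u\operatorname{tr}W_t-Z_tq_t/2$ in round $t$. It starts at $\log(1+d)$, and after round $j$ it is at least $(ju-\Lambda_j)_+$. Hence
$$\sum Z_tq_t\le4u\sum\operatorname{tr}W_t+2d-2(ju-\Lambda_j)_+.\tag{11}$$

*Comparison with the oracle.* After the forced tests, $Z_t$ minimizes $z+\nu_t(1-z)\hat r_t-\beta zq_t$ over $z\in[0,1]$. A forced test exceeds this minimum by at most 1. Therefore
$$\sum[Z_t+\nu_t(1-Z_t)\hat r_t-\beta Z_tq_t]\le\sum[\pi_t^\star+\nu_t(1-\pi_t^\star)\hat r_t]-\beta\sum\pi_t^\star q_t+\lceil nw\rceil.$$
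By (5) and Azuma's inequality, w.h.p. the first sum on the right is at most $p^\star j+\alpha\sum\nu_t+Cnw$ for all $j$.

For adapted $y_t\in[0,1]$, the process $\exp\sum(\frac12\mathbb E_{t-1}y_t-y_t)$ is a supermartingale. Since $\mathbb E_{t-1}[\pi_t^\star q_t]\ge\lambda\operatorname{tr}W_t$, w.h.p. $\sum\pi_t^\star q_t\ge\frac\lambda2\sum\operatorname{tr}W_t-CL$ for all $j$.

Combine these bounds with (10) and (11), using $\beta D\le nw$, $\beta u\le A_2w$ and $\operatorname{tr}W_t\le1$. For every $\nu\in[0,9]$,
$$N_j-p^\star j+\nu\sum(c_t-\alpha)+2\beta(ju-\Lambda_j)_+\le Cnw+4A_2nw\,\mathbf 1\{8u>\lambda\}.\tag{12}$$
Taking $\nu=0$ proves the bound on the number of tests.

*Contraction of the width.* Suppose that $8u\le\lambda$ and the epoch is completed. Take $j=n$ and $\nu=\nu^\star$ in (12). We have
$$Z_t+\nu^\star c_t\ge\min(1,\nu^\star\hat r_t)+\nu^\star w.$$
The right sides are bounded and i.i.d., with mean at least $p^\star+\nu^\star\alpha$ by (2) and (5). So w.h.p. $N_n-p^\star n+\nu^\star\sum(c_t-\alpha)\ge-Cnw$.

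Then (12) gives $\beta(nu-\Lambda_n)\le Cnw$, that is, $\Lambda_n\ge nu(1-C/A_2)\ge nu/2$. For large $A_2$, the third candidate therefore has width at most
$$A_1w\big(\sqrt{2/A_2}+2/A_2\big)\le w/4.$$

*The recursion.* Let $z_k=n_kw_k$ and $\bar z_k=C(\sqrt{n_kL/\lambda}+d/\lambda)$. If $8u>\lambda$, the definition of $u$ gives $z_k\le\bar z_k$, so $z_{k+1}\le2\bar z_k$. Otherwise $z_{k+1}\le z_k/2$. Since $z_0\le\bar z_0$ and $\bar z_k$ is nondecreasing, induction gives $z_k\le2\bar z_k$.

For the other bound, $w_0\le(D/n_0)^{1/3}$, and the first two candidates give
$$w_{k+1}\le\min\big\{w_k,\ A_1\sqrt{D/(n_kw_k)}\big\}\le(A_1^2D/n_k)^{1/3}.\qquad∎$$

### D.2 Proof of Lemma 6

In this proof, $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance, and $\zeta$ is small. The checkpoint epoch has $T\zeta\le n\le2T\zeta$, so it ends before round $T$. By Lemma 5, its width is $w=O(\zeta)$, and all earlier epochs have $n_kw_k=O(L/\zeta)$.

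Every earlier candidate of the second type thus has width $\Omega(\sqrt\zeta)$, and the initial pair has width 1. So $\hat\theta$ is of the third type. It follows that $\Lambda\ge L/w^2$ and $\epsilon=O(\zeta)$.

By regularity, $F(\tau^\star)=\alpha$, and near $\tau^\star$ the function $F$ decreases at a rate bounded above and below. By (8), $\hat F=F+O(\epsilon)$ there. Since $\hat F$ is monotone, $\hat\tau=\tau^\star+O(\epsilon)$.

Fix a large integer $K$. For small enough $\zeta$, the slope of $F$ gives (S2), and (S4) holds. By (6) and (7), the left side of (S3) is $O(K\epsilon)\le K^2\epsilon$. The matrix in (S1) is within $O(\epsilon)$ of $\mathbb E[\pi^\star XX^\top]\succeq\lambda I$. Since also $\alpha,\tau^\star>0$ and $\epsilon=O(\zeta)$, condition (S1) holds. ∎

### D.3 Proof of Theorem 1

Safety is Lemma 4. If $T<L$, the regret bounds follow from $R^+\le T$, so assume $T\ge L$. Failure of the good event contributes at most 1 to the regret.

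There are at most $1+\log_2T$ epochs, and their lengths double and are at most $2T$. Summing Lemma 5 bounds the excess tests of Phase I by the expression in (a).

Now condition on a good history at which TALLY switches. Suppose $T'$ rounds follow the restart, and $N'$ of them are tests. Let $\mathcal M$ be the sum of the centered variables $Z_t+\nu^\star c_t$ over these rounds. By Lemma 2,
$$N'-p^\star T'=\mathcal M+\nu^\star(Q_{T'}+\rho_{T'})+O_K(T\zeta^2),$$
with $\mathbb E\mathcal M=0$ and $\mathbb E\mathcal M^2\le C(1+\sigma^2)T$. Since $Q_{T'}=O_K(T)$ always, Lemma 3 gives $\mathbb E|Q_{T'}|=O_K(T\zeta^2)$. Also,
$$\rho_{T'}\le\sigma\sqrt{2T\log(2/\delta)}+O_K(T\zeta^2).$$
So the expected excess of Phase II is at most
$$\nu^\star\sigma\sqrt{2T\log(2/\delta)}+h+O_K(T\zeta^2).\tag{13}$$
The expectation of its positive part is at most (13) plus $C(1+\sigma)\sqrt T$.

*(a)* By (S4), the last two terms of (13) are at most $CT\zeta^{3/2}=C\sqrt{TL}$. By Proposition 1, Lemma 2 and (S4), $\sigma\le\min(\lambda^{-1/2},\zeta^{-1/2})$. Phase II therefore contributes at most $C\min\{\sqrt{TL/\lambda},\,L^{1/3}T^{2/3}\}$.

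*(b)* Note that $T\zeta^2=T^{1/3}L^{2/3}$. If $\zeta>\zeta_1$, then $R^+\le T\le\zeta_1^{-2}T\zeta^2$. Otherwise, by Lemma 6, TALLY switches with $K\le K_1$ after $O(T\zeta)$ rounds. By Lemma 5, Phase I then costs $O(\sqrt{T\zeta L}+L)=O(T\zeta^2)$. Adding (13) completes the proof. ∎

## E Lower bounds

Fix a valid algorithm. Let $g_t=2\hat Y_t-1$ on untested rounds, and $g_t=1$ on tested ones. Define
$$\Xi=\sum_t\xi_t,\qquad\bar\Xi(\theta)=\sum_t(1-Z_t)\mu(-g_tX_t^\top\theta),\qquad\bar\Xi=\bar\Xi(\theta^\star).$$
Take any $\nu\in(2,4]$ that satisfies (2) in place of $\nu^\star$, and set
$$G=\sum_t\big[Z_t+\nu(1-Z_t)\mu(-g_tX_t^\top\theta^\star)-\min(1,\nu r(X_t))\big],\qquad U=G+\nu(\alpha T-\bar\Xi)_+.$$
Every term of $G$ is nonnegative. By (2),
$$N-p^\star T=U+S-\nu(\bar\Xi-\alpha T)_+,$$
where $S$ is the centered sum of the variables $\min(1,\nu r(X_t))$. Both $S$ and $\Xi-\bar\Xi$ have second moment at most $T/4$. Also $(\bar\Xi-\alpha T)_+\le|\Xi-\bar\Xi|+T\mathbf 1\{\Xi>\alpha T\}$. Safety at $\theta^\star$ therefore gives, for every $x\ge0$,
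$$R\ge\mathbb EU-3\sqrt T-4\delta T,\qquad R^+\ge x\,\big(\mathbb P(U\ge x)-\delta\big)-3\sqrt T.\tag{14}$$

We may regard each label as drawn after the learner has chosen to test or has made its prediction. Changing the law of the *untested* labels does not affect what the learner sees, so it does not affect the law of $U$.

### E.1 Proof of Theorem 2

Take $\nu=\nu^\star$, fix $\gamma\in(0,1/2)$, and put
$$\eta=(1-\gamma)\sqrt{\frac{2\ell}{T\sigma^2}}\to0,\qquad\theta'=\frac{\theta^\star+\eta a}{\|\theta^\star+\eta a\|}=\theta^\star+\eta a+O(\eta^2).$$
Define a law $\mathbb Q$ under which tested labels follow $\theta^\star$, while an untested round is a mistake with probability $\mu(-g_tX_t^\top\theta'+\eta)$.

The divergence between Bernoulli laws with logits $z+y$ and $z$ is $\dot\mu(z)y^2/2+O(|y|^3)$. Each round contributes $O(\eta)$ to the log-likelihood ratio. Expanding the conditional means and applying Chebyshev's inequality to the martingale parts gives
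$$\log\frac{d\mathbb Q}{d\mathbb P_{\theta'}}=\frac{\eta^2}2\sum_t\omega(X_t)\big[Z_t(a^\top X_t)^2+1-Z_t\big]+o_{\mathbb Q}(\ell),\tag{15}$$
$$\Xi=\bar\Xi+\eta\sum_t(1-Z_t)\,\omega(X_t)\,(1-g_ta^\top X_t)+o_{\mathbb Q}(\sqrt{T\ell}).\tag{16}$$
The remainders are of order $T\eta^3+\eta\sqrt T$ and $T\eta^2+\sqrt T$, respectively. They are negligible because $\ell\to\infty$ and $\ell=o(T)$.

Let $\mathcal A=\{U<(1-2\gamma)\nu^\star\sigma\sqrt{2T\ell}\}$. For any fixed $y>0$, consider a round with $|s(X_t)-\tau^\star|>y$ in which the learner's action differs from the oracle's. It adds at least a positive constant to $G$. This includes wrong signs, since $\nu^\star>2$.

On $\mathcal A$ we have $G=o(T)$, and $s$ has no atom at $\tau^\star$. So on $\mathcal A$ the learner follows the oracle in all but $o_{\mathbb Q}(T)$ rounds. By the law of large numbers and (4), the sums in (15) and (16) are then both $T\sigma^2+o_{\mathbb Q}(T)$.

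Now $\eta^2T\sigma^2/2=(1-\gamma)^2\ell$ and $\eta T\sigma^2=(1-\gamma)\sigma\sqrt{2T\ell}$. On $\mathcal A$ we also have $\alpha T-\bar\Xi<(1-2\gamma)\sigma\sqrt{2T\ell}$. Using safety at $\theta'$, we obtain
$$\mathbb Q(\mathcal A)\le\mathbb Q\Big(\Xi>\alpha T,\ \log\frac{d\mathbb Q}{d\mathbb P_{\theta'}}\le(1-\gamma)\ell\Big)+o(1)\le e^{(1-\gamma)\ell}\delta+o(1)\to0.$$
Since $\mathbb P_{\theta^\star}(\mathcal A)=\mathbb Q(\mathcal A)$, both claims follow from (14) on letting $\gamma\to0$. ∎

### E.2 Proof of Theorem 3

We use that Bernoulli laws whose logits differ by $y$ have divergence at most $y^2/8$.

**(a)** Let $\theta^\star=\mathbf e_1$. Put mass $p/d$ on each vector $\sqrt{d\lambda_0}\,\mathbf e_i$, and mass $1-p$ on $x_0=(\mathbf e_1+\mathbf e_2)/\sqrt2$. Set $\alpha=(1-p)r(x_0)$. The short vectors have $s\le1/2$, while $s(x_0)>0.7$. So the oracle tests exactly the short vectors, $p^\star=p$, and $\mathbb E[\pi^\star XX^\top]=p\lambda_0I$.

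The price $\nu=1+e^{0.6}$ satisfies (2). With this price, each departure from the oracle's action adds at least an absolute constant to $G$. Let
$$\phi=\tfrac14\min\big\{\sqrt{\ell/(\lambda T)},\ (\ell/T)^{1/3}\big\},\qquad\theta'=\mathbf e_1\cos\phi-\mathbf e_2\sin\phi.$$
Then $\phi T\ge\frac14\sqrt{T\ell}$, and $\ell\ge\frac12\log T$ exceeds any required constant. Let $\mathbb Q$ draw tested labels from $\theta^\star$ and untested labels from $\theta'$.

Predicting 1 at $x_0$ has an error probability larger by at least $c\phi$ under $\theta'$. Every other untested round is a departure from the oracle. Hence
$$\bar\Xi(\theta')-\alpha T\ge c\phi\,\#\{t:X_t=x_0\}-CU.$$

Suppose that $\mathbb EU\le c'\phi T$ for a small constant $c'$. By the Markov and Chebyshev inequalities, each of the following has $\mathbb Q$-probability at least $0.9$:
$$\#\{t:X_t=x_0\}\ge T/4,\qquad CU\le c\phi T/8,\qquad|\Xi-\bar\Xi(\theta')|\le2\sqrt T.$$
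Together they imply $\Xi>\alpha T$. So $\mathbb Q(\Xi>\alpha T)\ge1/2$, while $\mathbb P_{\theta'}(\Xi>\alpha T)\le\delta$. At most $CU$ tests are made at $x_0$, so data processing gives
$$\frac\ell2-\log2\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{\theta'})\le\frac{\phi^2}8(\lambda T+C\,\mathbb EU)\le\phi^2\lambda T+\phi^3T\le\frac\ell8.$$
This is a contradiction. By (14), $R\ge c'\phi T-7\sqrt T\ge c'\phi T/2$.

**(b)** Let $k=d-1$ and $\phi=(k/T)^{1/3}$, so that $k\phi^2\le1$. Let $P$ be uniform on $\mathbf e_1,\dots,\mathbf e_k$, and let $\alpha=\mu(-\phi)$. Draw $z$ uniformly from $\{\pm1\}^k$, and set $\theta^\star=(\phi z,\sqrt{1-k\phi^2})$. Then $p^\star=0$ for every $z$. Let $\bar N$ be the expected number of tests, averaged over $z$. We may assume $\bar N\le\phi T$, since otherwise we are done.

Flipping $z_i$ changes the law of the learner's observations by a divergence of at most $\phi^2/2$ times the expected number of tests at $\mathbf e_i$. Averaged over $z$ and $i$, this is at most $\phi^2\bar N/(2k)\le1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

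Each context is independent of the past. So in every round, $g_t\ne g(X_t)$ with average probability at least $1/4$. On an untested round, a wrong sign adds $\mu(\phi)-\mu(-\phi)\ge\phi/3$ to the error probability. Safety now gives
$$\alpha T+\delta T\ge\mathbb E\,\Xi\ge\alpha(T-\bar N)+\frac\phi3\Big(\frac T4-\bar N\Big).$$
Hence $\bar N\ge\phi T/12-\sqrt T\ge c\,d^{1/3}T^{2/3}$, and some $z$ attains at least this average. ∎
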